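# The Complexity of Finding an Information Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Venkatesh, Dutta and Grover proved that if the output of a computational system depends on a message $M$, then an unbroken path of $M$-information flow leads to that output. We determine how hard such a path is to find. For $N$ nodes and $T$ time steps, $NT+T\lceil\log N\rceil$ error-free conditional independence tests suffice, where the original procedure may need exponentially many. Any method that asks yes/no questions about one time instant at a time needs $\Omega(NT)$ of them.

The computation remains hard even when the system is fully known. For Boolean circuits of fan-in and fan-out two whose output equals $M$, finding a path of non-negligible information volume is polynomial-time equivalent to deciding the problems in statistical zero knowledge (SZK). With three-symbol transmissions and biased coins, finding a path of *any* positive volume is at least as hard as graph isomorphism, and is hard on average under the decisional Diffie–Hellman assumption. Testing a *prescribed* path is NP-hard for Boolean circuits, and needs $2^{N^2}/(6N^2)$ tests over large alphabets.

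## 1 Introduction

### 1.1 Motivation

Suppose that a stimulus enters a neural circuit and can later be read, without error, from an output neuron. An experimentalist would like to know a route by which it arrived. The framework of Venkatesh, Dutta and Grover [1] makes this question precise. An edge carries $M$-information flow if its transmission depends on the message $M$, conditionally on some set of simultaneous transmissions. Their main theorem says that an output which depends on $M$ is joined to the input by a path of such edges.

How far can this existence theorem be made constructive? The procedure in [1] first classifies every edge, using up to $TN^2 2^{N^2-1}$ tests. Section 7.2 of that paper suggests two ways to ease the testing problem: exploit sparse wiring, or test paths directly. We determine what these suggestions can achieve.

### 1.2 Our Goal and Approach

We separate two tasks. One is to *find* any single information path, which is the least that a constructive version of the theorem should deliver. The other is to *test* whether a prescribed path is an information path. We study both when the system is accessed through tests, and when its complete description is available.

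| Access to the system | Finding some path | Testing a prescribed path |
|---|---|---|
| Error-free conditional independence tests, each at one time instant | $\Theta(NT)$ tests (Corollary 2, Theorem 3) | At least $2^{N^2}/(6N^2)$ tests, over large alphabets (Proposition 10) |
| Known Boolean circuit with output $M$; paths must have non-negligible volume | Equivalent to SZK (Theorem 4) | NP-hard (Proposition 11) |

Our main result is Theorem 4. Its lower bound sends the message through two bundles of wires. The output uses both bundles, yet one of them has exponentially small flow on every wire, under every conditioning set. Identifying the other bundle solves an SZK-complete problem. Theorem 8 uses a third symbol to make the unwanted flow exactly zero, which gives hardness for the definition of [1] without any volume requirement.

### 1.3 Related Work

Later work on this framework examined alternative definitions, including a counterfactual one [2]. It also used information volumes to choose edges and paths for pruning in neural networks [3]. We know of no earlier lower bound for finding an information path, and of no method that finds one in every system with polynomially many tests.

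Flow on a *single edge* is the same notion as feature relevance [4]. Nilsson et al. [5] showed that relevance can be witnessed by just one conditioning set. Relevance of a variable in a monotone formula is NP-complete [7]. Section 6 adapts these two ideas to prescribed paths. For strictly positive binary laws and regular Gaussian laws, Geiger and Heckerman [6] reduced relevance to connectivity in a Bayesian network. NP-hardness is also known for several circuit-discovery problems based on interventions [8, 9]. These results do not settle our search problem, in which a solution always exists and any solution is acceptable.

We borrow several tools. Theorem 3 uses the set-disjointness bound [10, 11] and the planted-element argument of Raz and Wigderson [12]. Theorem 4 uses the structure theory of SZK [13–15]. Our encodings draw on secret sharing [16] and the idea of an all-or-nothing transform [17]. Theorem 8 uses samplers from [18, 19] and Selman's selection argument [20].

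### 1.4 Outline of the Paper

Section 2 describes the model. Section 3 counts the tests needed to find a path. Sections 4 and 5 treat fully known systems, and Section 6 treats prescribed paths. Section 7 discusses the scope of the results. The remaining proofs are in the appendices.

## 2 The Computational System

The first two definitions follow [1]. All random variables have finite alphabets, and logarithms are to base two.

**Definition 1 (Computational system).** At each time $t$ there is a set $\mathcal V_t$ of $N$ nodes. For $0\le t\le T$, each edge $E$ in $\mathcal E_t=\mathcal V_t\times\mathcal V_{t+1}$ carries a random variable $X(E)$. Nodes have private randomness, mutually independent and independent of the message $M$. A node computes its outgoing transmissions from its randomness and its incoming transmissions. The *input nodes* $\mathcal V_{\rm ip}\subseteq\mathcal V_0$, and no others, also receive $M$. One node $V_{\rm op}\in\mathcal V_T$ is the *output node*.

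Write $\mathcal P(\mathcal U)$ and $\mathcal Q(\mathcal U)$ for the edges entering and leaving a set of nodes $\mathcal U$. For $\mathcal S\subseteq\mathcal E_t$, put
$$g(\mathcal S)=I(M;X(\mathcal S)).$$
The function $g$ is monotone. By independence of the private randomness and the data processing inequality,
$$g(\mathcal Q(\mathcal V_0\setminus\mathcal V_{\rm ip}))=0,\qquad g(\mathcal Q(\mathcal U))\le g(\mathcal P(\mathcal U))\quad(\mathcal U\subseteq\mathcal V_t,\ t\ge1).\tag{1}$$

**Definition 2 (Volume and width).** The *volume* of $E\in\mathcal E_t$ is [1, Sec. 6.3]
$$\mathcal F(E)=\max_{\mathcal S\subseteq\mathcal E_t\setminus\{E\}}I(M;X(E)\mid X(\mathcal S)).$$
The edge has *$M$-information flow* if $\mathcal F(E)>0$. A *path* is a sequence of $T$ consecutive edges from an input node to $V_{\rm op}$. Its *width* is the least volume of its edges. An *$M$-information path* is a path of positive width.

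Theorem 7 of [1] states that an $M$-information path exists whenever $g(\mathcal Q(V_{\rm op}))>0$. Our algorithms always know $N$, $T$, $\mathcal V_{\rm ip}$ and $V_{\rm op}$. They learn the rest in one of two ways.

**Definition 3 (Tests).** A *conditional independence test* reports, without error, whether $I(M;X(\mathcal A)\mid X(\mathcal B))>0$ for chosen sets $\mathcal A,\mathcal B\subseteq\mathcal E_t$. More generally, a *snapshot test* answers any yes/no question about the joint law of $M$ and $(X(E))_{E\in\mathcal E_t}$, for one chosen $t$.

**Definition 4 (Wired systems).** In a *wired system*, $M$ is a fair bit and there is one input node. Certain edges are *wires*, and all other edges carry $0$. Each node has at most two incoming and two outgoing wires, and tosses at most one coin. It sends the same symbol on its outgoing wires, according to a table. The wiring, tables and coin biases are given explicitly, and the *size* is $s=NT$.

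The system is *Boolean* if the symbols are bits and the coins are fair. It is *ternary* if the symbols lie in $\{0,1,\bot\}$ and the coins have rational biases, written in binary.

**Remarks**

1. We call a system *lossless* if its output node always transmits $M$.
2. A *parity sharing* of a bit $K$ is a string of bits chosen uniformly subject to having parity $K$. Any proper subset of these bits is uniform, whatever the value of $K$.
3. Consider a Boolean circuit that takes $M$ and coins, and whose outputs have parity $M$. By inserting copy trees and delays, we can turn it in polynomial time into a wired system whose wires at some time $t^*$ carry exactly those outputs. Appending a tree of XOR gates makes the system lossless. Constant edges have volume zero, so every $M$-information path uses one of the wires at time $t^*$.

## 3 Counting the Tests

### 3.1 Finding a Path in One Sweep

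The existence proof in [1] shows that no information accumulates behind a cut without flow. We can build such a cut greedily, and the partly built cut then tells us what to condition on.

We allow estimation error, since Section 4 needs it. Fix $\delta,\eta\ge0$ and a function $\hat g$ with $|\hat g-g|\le\eta$. A pair $(\mathcal A,\mathcal B)$ of disjoint subsets of $\mathcal E_t$ *passes* if
$$\hat g(\mathcal A\cup\mathcal B)-\hat g(\mathcal B)>\delta|\mathcal A|.\tag{2}$$

**Algorithm 1 (Sweep).**

1. Set $\mathcal R_0=\mathcal V_{\rm ip}$.
2. For $t=0,\dots,T-1$, initialize $\mathcal R_{t+1}=\emptyset$ and $\mathcal S=\mathcal Q(\mathcal V_t\setminus\mathcal R_t)$. For each $V\in\mathcal V_{t+1}$ in turn, let $\mathcal A=\mathcal R_t\times\{V\}$.
   - If $(\mathcal A,\mathcal S)$ passes, add $V$ to $\mathcal R_{t+1}$ and store this pair at $V$.
   - Otherwise, add the edges of $\mathcal A$ to $\mathcal S$.
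3. Take the pair $(\mathcal A,\mathcal B)$ stored at $V_{\rm op}$. While $|\mathcal A|>1$, split $\mathcal A$ as evenly as possible into $\mathcal A_1$ and $\mathcal A_2$. Continue with $(\mathcal A_1,\mathcal B)$ if it passes, and with $(\mathcal A_2,\mathcal B\cup\mathcal A_1)$ otherwise.
4. Output the remaining edge. Repeat steps 3 and 4 at its tail, until time $0$ is reached.

**Theorem 1.** *If $g(\mathcal Q(V_{\rm op}))>T(\delta N^2+2\eta)$, then Algorithm 1 returns a path of width greater than $\delta-2\eta$. It checks (2) at most $NT+T\lceil\log N\rceil$ times.*

*Proof.* Let $\mathcal U_t=\mathcal V_t\setminus\mathcal R_t$. In round $t$, adding $\mathcal A$ to $\mathcal S$ raises $\hat g(\mathcal S)$ by at most $\delta|\mathcal A|$. At most $N^2$ edges are added, so the final set satisfies
$$g(\mathcal S)\le g(\mathcal Q(\mathcal U_t))+\delta N^2+2\eta.$$
This set contains every edge entering $\mathcal U_{t+1}$. Those from $\mathcal U_t$ were present initially, and those from $\mathcal R_t$ were added. Hence $g(\mathcal Q(\mathcal U_{t+1}))\le g(\mathcal S)$ by (1). Since $g(\mathcal Q(\mathcal U_0))=0$, induction gives $g(\mathcal Q(\mathcal U_T))\le T(\delta N^2+2\eta)$. Therefore $V_{\rm op}\in\mathcal R_T$.

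In step 3, if $(\mathcal A,\mathcal B)$ passes and $(\mathcal A_1,\mathcal B)$ does not, subtraction shows that $(\mathcal A_2,\mathcal B\cup\mathcal A_1)$ passes. After at most $\lceil\log N\rceil$ checks we hold a passing pair $(\{E\},\mathcal B)$, and
$$\mathcal F(E)\ge g(\mathcal B\cup\{E\})-g(\mathcal B)>\delta-2\eta.$$
If $E\in\mathcal E_t$, its tail lies in $\mathcal R_t$, so it is an input node or has a stored pair. The trace therefore continues to the input. Step 2 makes $NT$ checks, which gives the stated total. ∎

**Corollary 2.** *Suppose $g(\mathcal Q(V_{\rm op}))\ge\iota>0$.*

*(a) An $M$-information path can be found with $NT+T\lceil\log N\rceil$ conditional independence tests.*

*(b) A path of width greater than $\iota/(4N^2T)$ can be found from $O(NT)$ estimates of $g$, each accurate to $\iota/(8N^2T)$.*

*Proof.* For (a), take $\delta=\eta=0$. For (b), take $\delta=\iota/(2N^2T)$ and $\eta=\delta/4$, so that $T(\delta N^2+2\eta)\le3\iota/4$. Reuse the estimate whenever a set recurs, so that $\hat g$ is a function. ∎

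### 3.2 A Matching Lower Bound

A path takes only $O(T\log N)$ bits to describe, so one might hope to search among the nodes by bisection as well. This is impossible, even with arbitrary snapshot tests.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $N\ge3$ and $T\ge2$. Suppose a randomized adaptive algorithm makes at most $q$ snapshot tests. Suppose it finds the path with probability at least $2/3$ in every lossless system that has a fair-bit message, one-bit transmissions and exactly one $M$-information path. Then $q\ge cNT$.*

We use the following result [10, 11]. Alice and Bob hold subsets of an $m$-element set, promised to have at most one common element. Deciding whether the subsets intersect, with public coins and error at most $1/3$, requires $\Omega(m)$ bits of communication.

*Proof.* **Construction.** Label the nodes $0,1,\dots,n$, where $n=N-1$, and put $r=\lfloor T/2\rfloor$. For $0\le i<r$, take intersecting sets $A_i,B_i\subseteq[n]$, and let $v_i=\min(A_i\cap B_i)$. Node $0$ is the input and the output. Stage $i$ runs as follows, with $0$ on all unmentioned edges.

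- At time $2i$, node $0$ sends $M$ to the nodes of $A_i$. Each $u\in[n]$ sends a fresh fair bit $Z_u$ to all nodes of $[n]$.
- At time $2i+1$, each $u\in B_i\setminus\{v_i\}$ sends $Z_u$ to node $0$. Node $v_i$ sends it $M\oplus\bigoplus_{u\in B_i\setminus\{v_i\}}Z_u$.

Node $0$ recovers $M$ by XOR. After the last stage it transmits $M$ on its self-edge.

At time $2i$, we have $g(\mathcal S)=1$ if $\mathcal S$ contains an edge from $0$ to $A_i$, and $g(\mathcal S)=0$ otherwise. At time $2i+1$, the edges from $B_i$ to $0$ carry a parity sharing of $M$. An $M$-information path is therefore exactly a choice of one node in $A_i\cap B_i$ for each $i$.

The snapshot law at time $2i$ depends only on $A_i$. The law at time $2i+1$ depends only on $B_i$, because a parity sharing does not reveal which node inserted $M$.

**Reduction.** Let Alice and Bob hold $a_i\subseteq[n-1]$ and $b_i\subseteq[n-1]$ respectively, for $0\le i<r$, with $\sum_i|a_i\cap b_i|\le1$. They draw public independent uniform permutations $\pi_i$ of $[n]$, and set
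$$A_i=\pi_i(a_i\cup\{n\}),\qquad B_i=\pi_i(b_i\cup\{n\}).$$
They run the algorithm on the resulting system with public coins, allowing it $q$ tests. Each test can be answered by one player, so the run costs at most $q$ bits. Let $G$ be the event that the algorithm returns the path through $\pi_0(n),\dots,\pi_{r-1}(n)$.

If the inputs are disjoint, this is the only $M$-information path, so $\Pr(G)\ge2/3$.

Suppose instead that $z\in a_i\cap b_i$. Exchanging the values $\pi_i(z)$ and $\pi_i(n)$ leaves the system unchanged, and so leaves the algorithm's answer unchanged. It does change the path named in $G$. The exchange pairs up equally likely outcomes, and at most one outcome in each pair lies in $G$. Hence $\Pr(G)\le1/2$.

A constant number of repetitions distinguishes the two cases using $O(q)$ bits. The universe has $r(n-1)\ge NT/9$ elements, and the theorem follows. ∎

Every $I(M;X(\mathcal A)\mid X(\mathcal B))$ with $\mathcal A,\mathcal B\subseteq\mathcal E_t$ equals $0$ or $1$ in these systems. The bound therefore also holds when tests return the exact values of these quantities.

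## 4 Finding a Path in a Known Circuit

Algorithm 1 makes few tests, but each may involve many transmissions. We now ask whether sparse wiring and complete knowledge of the system allow a fast algorithm.

### 4.1 Statistical Zero Knowledge

A *sampler* is a circuit whose inputs are coins. The *distance* between two samplers is the total variation distance between their output laws. In the promise problem *Statistical Difference* (SD), we are given two samplers with fair coins. We must answer yes if their distance is at least $2/3$, and no if it is at most $1/3$. We use three published facts about the class SZK of promise problems with statistical zero-knowledge proofs.

- **(S1)** SD is SZK-complete under polynomial-time many-one reductions. Given an instance and an integer $\ell$ in unary, one can compute in polynomial time two samplers whose distance is at least $1-2^{-\ell}$ for a yes-instance, and at most $2^{-\ell}$ for a no-instance [13].
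- **(S2)** SZK is closed under complement [14, 13].
- **(S3)** Deciding which of two samplers has greater output entropy, given that the entropies differ by at least one, is in SZK [15].

Let $\mathrm{PATH}_w$ be the following problem: given a lossless Boolean system of size $s$, return a path of width at least $w(s)$.

**Theorem 4.** *There is a constant $\gamma>0$ such that the following holds. Suppose $0<w(s)\le1/(4s^2)$ for all $s$, and $w(s)\ge2^{-s^\gamma}$ for all large $s$.*

*(a) $\mathrm{PATH}_w$ always has a solution, and one can be found in polynomial time with an SD oracle.*

*(b) SD can be decided in polynomial time with one call to any solver for $\mathrm{PATH}_w$.*

In particular, $\mathrm{PATH}_w$ has a polynomial-time algorithm if and only if every problem in SZK has one. The same equivalence holds for randomized algorithms.

### 4.2 Motivating the Construction through a Counterexample

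By (S1) and (S2), an SD instance of length $\ell$ yields two pairs of samplers, $(C^1_0,C^1_1)$ and $(C^2_0,C^2_1)$. One pair is *far*, with distance at least $1-2^{-\ell}$. The other is *close*, with distance at most $2^{-\ell}$. Pair 1 is the far pair exactly for yes-instances. Pad all outputs to a common length $n$.

Let $(K_1,K_2)$ be a parity sharing of $M$, and use fresh coins to draw
$$c^1\leftarrow C^1_{K_2},\qquad c^2\leftarrow C^2_{K_1}.\tag{3}$$
If pair 1 is far, then $(K_1,c^1)$ almost determines $M$, while $(K_2,c^2)$ says almost nothing about it. The output can nevertheless recover $M=K_1\oplus K_2$ without knowing which pair is far. This suggests sending $(K_1,c^1)$ and $(K_2,c^2)$ along two groups of wires.

**Counterexample 1.** If these variables are sent bit by bit, both groups contain a wire of volume one, since
$$I(M;K_1\mid K_2)=I(M;K_2\mid K_1)=1.$$
The conditioning set simply omits $c^1$ and $c^2$. □

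We need an encoding in which every set of wires that reveals anything appreciable about $K_1$ also reveals $c^1$.

### 4.3 Bundles

**Definition 5 (Bundle).** Let $K$ be a bit and $c\in\{0,1\}^n$. The *bundle* $B_\ell(K,c)$ consists of $2\ell n$ *copy bits* $Y_{ij}$ and one *check bit* $R$:
$$Y_{ij}=c_i\oplus Z_{ij}\quad(i\in[n],\ j\in[2\ell]),\qquad R=K\oplus\bigoplus_{i,j}Y_{ij}.$$
The $Z_{ij}$ are fresh independent $\mathrm{Ber}(1/4)$ bits, each the AND of two fair coins. A set of positions is *dense* if it omits at most $\ell$ copy bits, and *sparse* otherwise. Its *view* is the list of bits in those positions.

The parity of the whole bundle is always $K$.

**Lemma 5.** *Fix a set of positions. The following hold for every $K$ and $c$.*

*(a) If the set is dense, majority decoding recovers $c$ from the view with error probability at most $ne^{-\ell/8}$.*

*(b) If the set is sparse, replacing $R$ by an independent fair bit changes the law of the view by at most $2^{-\ell}$ in total variation.*

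*Proof.* A dense set contains at least $\ell$ copies of each $c_i$. By Hoeffding's inequality, half or more of them are flipped with probability at most $e^{-2\ell(1/4)^2}=e^{-\ell/8}$. A union bound gives (a).

A sparse set omits some number $k>\ell$ of copy bits. Given the visible copy bits, $R$ is a constant XORed with $k$ independent $\mathrm{Ber}(1/4)$ bits. Its distance from a fair bit is $2^{-k-1}$, which gives (b). ∎

We also need two standard estimates, proved in Appendix A.

**Lemma 6.** *Let $K$ and $K'$ be bits.*

*(a) If $K$ can be guessed from $U$ with error probability at most $\epsilon$, then $H(K\mid U)\le2\sqrt\epsilon$.*

*(b) If the laws of $(K,U)$ and $(K',U')$ are within $\epsilon$ in total variation, then $|H(K\mid U)-H(K'\mid U')|\le3\sqrt\epsilon$.*

With the variables in (3), define
$$L_1=B_\ell(K_1,c^1),\qquad L_2=B_\ell(K_2,c^2).$$
The bits of $L_1$ and $L_2$ together have parity $M$. By Remark 3, there is a lossless Boolean system whose wires at time $t^*$ carry exactly these bits.

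**Lemma 7.** *If pair 1 is far and pair 2 is close, every wire of $L_2$ has volume at most $6\sqrt n\,e^{-\ell/16}$. The same holds with the indices exchanged.*

*Proof.* The law of $(M,K_1,K_2)$ is symmetric in $K_1$ and $K_2$, so it suffices to prove the first statement. Fix a wire $E$ of $L_2$ and a conditioning set $\mathcal S$. Let $U$ be the view of $L_1$ in $\mathcal S$. Conditioning reduces entropy, so
$$I(M;X(E)\mid X(\mathcal S))\le H(M\mid U)-H(M\mid U,L_2).$$

Form $L_2'$ like $L_2$, but draw $c^2$ from $C^2_0$ regardless of $K_1$. Since pair 2 is close, the laws of $(M,U,L_2)$ and $(M,U,L_2')$ are within $2^{-\ell}$. Moreover, $L_2'$ is a function of $K_2$ and fresh coins, so $H(M\mid U,L_2')\ge H(M\mid U,K_2)$. Lemma 6(b) gives
$$I(M;X(E)\mid X(\mathcal S))\le I(M;K_2\mid U)+3\cdot2^{-\ell/2}.\tag{4}$$

*(Case I: the positions of $U$ are dense.)* Decode $c^1$ from $U$ by Lemma 5(a). Since pair 1 is far, $K_2$ can be guessed from $c^1$ with error at most $2^{-\ell}$. The combined error is at most $2ne^{-\ell/8}$. By Lemma 6(a),
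$$I(M;K_2\mid U)\le H(K_2\mid U)\le3\sqrt n\,e^{-\ell/16}.$$

*(Case II: the positions of $U$ are sparse.)* Replace the check bit of $L_1$ by an independent fair bit, and call the new view $U'$. It is a function of $K_2$ and fresh coins. As $K_2$ is independent of $M$, we have $H(M\mid U',K_2)=1$. Apply Lemma 5(b) conditionally on $(K_1,K_2,c^1)$, and then Lemma 6(b), to get
$$I(M;K_2\mid U)\le1-H(M\mid U,K_2)\le3\cdot2^{-\ell/2}.$$

In both cases the claim follows from (4), since $2^{-\ell/2}\le e^{-\ell/16}$. ∎

### 4.4 Proof of Theorem 4

*(a)* For any $\mathcal S\subseteq\mathcal E_t$,
$$g(\mathcal S)=1+H(X(\mathcal S))-H(M,X(\mathcal S)).$$
Both entropies belong to samplers that can be read off the system.

Consider a sampler with $p$ output bits and entropy $H$. For each $j=1,\dots,kp$, use (S3) and the oracle to ask whether $k$ independent copies of it have more entropy than $j$ fair bits. The answer is yes when $j\le kH-1$ and no when $j\ge kH+1$. Whatever the other answers are, the number of yes answers is within $2$ of $kH$.

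Taking $k=32N^2T$ estimates $g(\mathcal S)$ to within $4/k=1/(8N^2T)$. Corollary 2(b), with $\iota=1$, then returns a path of width greater than $1/(4N^2T)\ge w(s)$.

*(b)* Given an SD instance of length $\ell$, build the system of Section 4.3. For some absolute constant $d$ and all large $\ell$, its size satisfies $\max(n,\ell)\le s\le\ell^d$. Set $\gamma=1/(2d)$. For large $\ell$,
$$6\sqrt n\,e^{-\ell/16}<2^{-\sqrt\ell}\le2^{-s^\gamma}\le w(s).$$
By Lemma 7, a path of width at least $w(s)$ must cross time $t^*$ in the bundle of the far pair. Answer yes if this bundle is $L_1$, and no otherwise. The finitely many short instances are handled directly. ∎

## 5 Finding a Path of Any Positive Width

In Lemma 7 the unwanted flow is small but may be positive. The definition in [1] would count it as flow. A third symbol, which one may think of as silence, removes it entirely.

The *decisional Diffie–Hellman* (DDH) assumption concerns a family of groups of known prime order $p$, exponentially large in a security parameter. Each group has a generator $a$, efficient operations, and unique fixed-length encodings of its elements. The assumption is that, for uniform $x,y,z\in\mathbb Z_p$, no randomized polynomial-time algorithm distinguishes $(a^x,a^y,a^{xy})$ from $(a^x,a^y,a^z)$ with non-negligible advantage.

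**Theorem 8.** *(a) If a polynomial-time algorithm finds an $M$-information path in every lossless ternary system, then graph isomorphism is in P.*

*(b) Assume DDH, and let $k\ge2$ be any polynomial in the security parameter. There is an efficiently samplable distribution of lossless ternary systems on which every randomized polynomial-time algorithm finds an $M$-information path with probability at most $1/k$ plus a negligible term.*

Both parts use one construction. Take $k$ pairs of samplers $(C^j_0,C^j_1)$ with $n$-bit outputs. Let $K_1,\dots,K_k$ be a parity sharing of $M$. For each $j$, use fresh coins to draw
$$c^j\leftarrow C^j_{M\oplus K_j}$$
and a parity sharing $R^j_1,\dots,R^j_n$ of $K_j$.

*Lane $j$* has $2n$ wires, indexed by $[n]\times\{0,1\}$. For each $i$, the *active* wire $(i,c^j_i)$ carries $R^j_i$, and the wire $(i,1-c^j_i)$ carries $\bot$. Write $L_j$ for the contents of this lane.

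Each symbol is a function of two bits, so the layout of Remark 3 places the lanes at one time $t^*$. The subsequent XOR tree reads $\bot$ as $0$ and outputs $M$.

**Lemma 9.** *Suppose the two samplers of pair $j^*$ have disjoint supports, and the two samplers of every other pair have identical laws. Then every edge at time $t^*$ outside lane $j^*$ has volume zero.*

*Proof.* Let $G=\bigl(c^{j^*},(K_j,L_j)_{j\ne j^*}\bigr)$. The bits $(K_j)_{j\ne j^*}$ are independent of $M$. The string $c^{j^*}$ is generated from their parity, which equals $M\oplus K_{j^*}$. For $j\ne j^*$, the law of $c^j$ does not depend on $M$ or the shares. Hence $G$ is independent of $M$.

Fix $\mathcal S\subseteq\mathcal E_{t^*}$. Let $D$ be the event that $\mathcal S$ contains all $n$ active wires of lane $j^*$. This event is determined by $G$. It is also determined by $X(\mathcal S)$, by counting the visible symbols other than $\bot$ in that lane.

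On $D$, the view $X(\mathcal S)$ reveals $K_{j^*}$ and $c^{j^*}$. The supports are disjoint, so $c^{j^*}$ reveals $M\oplus K_{j^*}$. Thus the view determines $M$.

Now condition on any value of $(M,G)$ for which $D$ fails. The view is determined by $G$ and a proper subset of the bits $R^{j^*}_i$, and those bits are uniform. Its conditional law therefore does not depend on $M$. Since $G$ is independent of $M$, the message is still a fair bit given any view on which $D$ fails. We conclude that
$$g(\mathcal S)=\Pr(D).$$
The right side depends only on the part of $\mathcal S$ in lane $j^*$. Adding any other edge to $\mathcal S$ leaves $g(\mathcal S)$ unchanged. ∎

*Proof of Theorem 8.* Polynomial-size circuits with rational coins can sample exactly uniformly from $\{0,\dots,p-1\}$, for any integer $p\ge1$ written in binary. Generate the bits from the most significant down. Use a coin with the correct conditional bias while the prefix agrees with that of $p-1$, and fair coins afterwards. This also gives exactly uniform permutations.

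*(a)* For two vertex-coloured graphs $(G_0,G_1)$, let $C_b$ output a uniformly random relabelling of $G_b$. The laws are identical if the graphs are isomorphic, and have disjoint supports otherwise.

Given two pairs of graphs, build the system with $k=2$, find an $M$-information path, and discard the pair whose lane it uses. If exactly one pair is isomorphic, Lemma 9 shows that this pair is kept. Repeating the operation selects an isomorphic pair from any list that contains one.

To compare graphs $G$ and $H$ of equal order, choose images for the vertices of $G$ one at a time. Each candidate for the next image defines a coloured pair, in which each matched vertex shares a distinct colour with its proposed image. That pair is isomorphic exactly when the proposed partial map extends to an isomorphism. Select one candidate as above. If $G\cong H$, the partial map remains extendable at every step. Checking the final map therefore decides whether $G\cong H$.

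*(b)* For a key $(h,u,v)=(a^x,a^y,a^z)$, let $C_b$ output
$$(a^\rho h^\sigma,\ u^\rho v^\sigma a^b),\qquad \rho,\sigma\text{ independent and uniform in }\mathbb Z_p.$$
The exponents are $(\rho+x\sigma,\ y\rho+z\sigma+b)$. If $z=xy$, the second exponent minus $y$ times the first equals $b$, so the supports are disjoint. If $z\ne xy$, the exponents are uniform on $\mathbb Z_p^2$ for both values of $b$.

Choose $j^*\in[k]$ uniformly. Give lane $j^*$ a random key with $z=xy$, and give the other lanes independent random keys with $z\ne xy$. Build the system from the list of keys alone. By Lemma 9, a successful algorithm returns a path through lane $j^*$.

If key $j^*$ is instead drawn with $z\ne xy$, the system is independent of $j^*$. The returned path then uses lane $j^*$ with probability at most $1/k$. This key distribution is within $1/p$ of a uniform triple. Any non-negligible excess over $1/k$ in the original experiment would therefore break DDH. ∎

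## 6 Testing a Prescribed Path

The proposal in [1, Sec. 7.2] is to test the hypothesis that a particular path carries flow. The savings of Section 3 do not extend to this task.

**Proposition 10.** *Let $N\ge2$ and $T=3$, with no bound on alphabet sizes. Deciding whether a prescribed path in a lossless system has width $0$ or width $1$, with error at most $1/3$, requires at least $2^{N^2}/(6N^2)$ conditional independence tests. This holds even if the tests return exact conditional mutual informations.*

**Proposition 11.** *For some constant $\gamma'>0$, it is NP-hard to distinguish whether a prescribed path in a lossless Boolean system of size $s$ has width $1$ or width less than $2^{-s^{\gamma'}}$.*

The proofs are in Appendices B and C. Proposition 10 shows that, for this task, exhaustive search over conditioning sets is optimal up to a factor $O(N^2)$.

Proposition 11 separates testing from finding. Every language decidable in randomized polynomial time with an SD oracle lies in $\mathrm{AM}\cap\mathrm{coAM}$ [21], and $\mathrm{NP}\subseteq\mathrm{coAM}$ would collapse the polynomial hierarchy [22]. Unless that collapse occurs, the search problem of Theorem 4 is not NP-hard.

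## 7 Discussion

### 7.1 Other Definitions of Flow

Suppose a definition never assigns flow to an edge of volume zero, as required in [1, App. E]. Each of its paths is then an $M$-information path. If it also guarantees that paths exist, the lower bounds of Theorems 3 and 8 apply to it.

Theorem 3 extends to counterfactual influence as well. In its unique-path systems, that path is the only one on which every transmission changes when $M$ is flipped and the coins are held fixed.

Theorems 4 and 8 do not extend in this way. In a known lossless system, one can run both messages on the same coins and follow differing wires backwards from the output. Such a route is easy to find, even when an $M$-information path is hard to find.

### 7.2 Limitations and Future Directions

Our test counts assume correct answers and do not bound the number of trials that a test needs. Theorem 3 covers tests at one time instant, which are the tests used to detect flow in [1]. It does not cover tests that join several instants. The hard systems are deliberately constructed, and we make no claim that biological or trained networks resemble them.

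Two cases remain open when any positive width is accepted. We have not shown hardness for lossless *Boolean* systems in that setting. We also do not know whether the ternary problem is hard for all of SZK.

## Appendix A: Proof of Lemma 6

The binary entropy function satisfies $h_2(p)\le2\sqrt{p(1-p)}\le2\sqrt p$. Part (a) follows from Fano's inequality.

For (b), couple the two pairs so that they differ with probability $p\le\epsilon$. Let $D$ indicate that they differ. Then
$$H(K\mid U)\le H(D)+H(K\mid U,D)\le h_2(p)+p+(1-p)H(K\mid U,D=0).$$
The pairs agree when $D=0$, so the last term is at most $H(K'\mid U',D)\le H(K'\mid U')$. Since $h_2(p)+p\le3\sqrt\epsilon$, this proves one direction. The other is symmetric. ∎

## Appendix B: Proof of Proposition 10

Label the nodes $1,\dots,N$. The prescribed path stays at node $1$, which is both input and output. Let $E^*$ be its edge at time $1$. Put $m=N^2-1$ and $h=\lfloor m/2\rfloor$.

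At time $0$, node $1$ sends a fair bit $M$ and the same long random string to every node. The length of this string is the same in all the systems below. At time $1$, the nodes use it to place an independent parity sharing of $M$ on each set in a family $\mathcal H$ of subsets of $\mathcal E_1$. Each edge carries the list of its shares. Thus $g(\mathcal S)=1$ if $\mathcal S$ contains a member of $\mathcal H$, and $g(\mathcal S)=0$ otherwise.

In the *base system*, $\mathcal H$ consists of all $(h+1)$-subsets of $\mathcal E_1\setminus\{E^*\}$. For each $h$-subset $\mathcal J$ of $\mathcal E_1\setminus\{E^*\}$, *system $\mathcal J$* has the additional member $\mathcal J\cup\{E^*\}$. This changes $g$ only at the set $\mathcal J\cup\{E^*\}$. The volume of $E^*$ is $0$ in the base system and $1$ in system $\mathcal J$.

Fix a member of the base family that contains an edge into node $1$. At time $2$, each node that received shares for this member sends their XOR to node $1$, and the other edges carry $0$. These XORs form a parity sharing of $M$, from which node $1$ outputs $M$. The first and last edges of the prescribed path have volume $1$. The snapshots at times other than $1$ are the same in all the systems.

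A test returns $g(\mathcal A\cup\mathcal B)-g(\mathcal B)$. If the two sets differ, at most one of them has size $h+1$. Each test therefore distinguishes the base system from at most one system $\mathcal J$.

Run an algorithm with $q$ tests on the base system. For some $\mathcal J$, it makes a test that distinguishes system $\mathcal J$ with probability at most $q/\binom mh$. Its acceptance probabilities on these two systems differ by at most that amount, and they must differ by at least $1/3$. Hence
$$q\ge\frac13\binom mh\ge\frac{2^m}{3(m+1)}=\frac{2^{N^2}}{6N^2}.\qquad∎$$

## Appendix C: Proof of Proposition 11

**Construction.** Let $\psi$ be a 3-CNF formula of length $\ell$ with $m$ clauses. Take a parity sharing $K_0,\dots,K_m$ of $M$. For each variable $x$, take an independent parity sharing $(D_x,D_{\neg x})$ of $M$. For each occurrence of a literal $z$ in clause $j$, form a bundle $B_\ell(K_j,D_z)$, with $n=1$.

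The prescribed path carries $M$ until it reaches a node at time $t^*$. That node also receives $K_1\oplus\dots\oplus K_m$, and sends $K_0$ on the next edge $E^*$ of the path. The other wires at time $t^*$ carry exactly the bundles.

From time $t^*$ through time $T-1$, the path carries $K_0$, and delay wires preserve all the bundles. Meanwhile an XOR tree computes $K_1\oplus\dots\oplus K_m$ from one bundle per clause. The output node combines this with $K_0$. The system is lossless and Boolean, with size polynomial in $\ell$.

**Satisfiable formulas.** Fix a satisfying assignment, and choose in each clause the bundle of a true literal. These bundles are generated from $K_1,\dots,K_m$, at most one bit of each pair $(D_x,D_{\neg x})$, and fresh coins. They are therefore independent of $M$. Together with $K_0$, they determine $M$. So every edge of the path from time $t^*$ onwards has volume $1$. The earlier edges carry $M$ itself, and the width is $1$.

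**Unsatisfiable formulas.** Fix $\mathcal S\subseteq\mathcal E_{t^*}\setminus\{E^*\}$. Call a literal *exposed* if $\mathcal S$ is dense in at least one of its bundles.

If $x$ and $\neg x$ are both exposed, Lemma 5(a) recovers $M$ from $X(\mathcal S)$ with error at most $2e^{-\ell/8}$. By Lemma 6(a),
$$I(M;K_0\mid X(\mathcal S))\le H(M\mid X(\mathcal S))\le3e^{-\ell/16}.$$

Otherwise the exposed literals are consistent. Since $\psi$ is unsatisfiable, some clause $j$ has no exposed literal, so $\mathcal S$ is sparse in each of that clause's at most three bundles. Replace their check bits by independent fair bits, and call the resulting view $U'$. By Lemma 5(b), the laws of $(M,K_0,X(\mathcal S))$ and $(M,K_0,U')$ are within $3\cdot2^{-\ell}$.

The pair $(M,U')$ is generated without using $K_j$, so $K_0=M\oplus K_1\oplus\dots\oplus K_m$ is independent of it. Thus $I(M;K_0\mid U')=0$. Two applications of Lemma 6(b) give
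$$I(M;K_0\mid X(\mathcal S))\le6\sqrt3\cdot2^{-\ell/2}\le11e^{-\ell/16}.$$

In both cases $\mathcal F(E^*)\le11e^{-\ell/16}$. Choose $d'$ so that $s\le\ell^{d'}$ for large $\ell$, and put $\gamma'=1/(2d')$. For large $\ell$, the width is then less than $2^{-\sqrt\ell}\le2^{-s^{\gamma'}}$. ∎
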